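\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tS}{\tilde{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rank}{rank}

\title{The Capacity of Vector Gaussian Channels With Norm-Constrained Antenna Subsets to Within a Constant per Amplifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transmitter has $K$ power amplifiers, each limiting the Euclidean norm of the signal on its own subset of the antennas. For a Gaussian channel whose matrix is fixed and known at both ends, we determine the capacity up to an additive error $c_0K$, where $c_0$ is an absolute constant. The error bound does not depend on the number of antennas, the channel matrix, or the signal-to-noise ratio. The formula is a water-filling rate corrected by the log-volume of a $K$-dimensional convex body, and it can be evaluated to this accuracy in randomized polynomial time. When few eigenmodes lie near the water level, the volume can be replaced by a $K\times K$ determinant. We also prove that, for some $c_1>0$, approximating the capacity within $c_1K$ is NP-hard, even with one complex antenna per amplifier and a square matrix of condition number at most $2$. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the smallest worst-case gap between efficiently computable capacity bounds has the order of the number of amplifiers.
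\end{abstract}

\section{Introduction}

A power amplifier limits the peak of the signal that it delivers. Under such a limit Gaussian inputs are not allowed, and no closed form is known for the capacity. Smith~\cite{Smith} showed that the optimal scalar input has finite support. Related structure theorems hold for the quadrature channel~\cite{Shamai} and for vector channels with identity matrix~\cite{Rassouli}. Accurate upper bounds for these cases appear in~\cite{McKellips,Thangaraj}.

Less is known for a general matrix. Two-antenna systems are studied in~\cite{ElMoslimany}. The bounds of Dytso \emph{et al.}~\cite{Dytso} hold in every dimension. Their gap is at most $1.64$ bits per dimension for diagonal matrices, and it depends on the matrix for other invertible channels. The sphere packing bound of~\cite{SP} is tight as the signal-to-noise ratio (SNR) tends to infinity. Mourtada~\cite{Mourtada} characterizes the minimax redundancy of Gaussian location models, which equals the capacity, up to a constant \emph{factor}.

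Our starting point is the paper of Favano, Ferrari, Magarini, and Barletta~\cite{Favano}, in which $K$ amplifiers drive disjoint subsets of the antennas. Building on~\cite{Li}, they obtain one upper bound that is tight at high SNR and another that is suited to low SNR. This leaves open how accurately the capacity can be determined uniformly over matrices and SNRs. In particular, it is not clear whether the error must grow with the number of antennas or only with the number of amplifiers, which may be far smaller.

\subsection*{Contributions}

We answer this question when each amplifier imposes a Euclidean norm constraint. We define an explicit quantity $\widehat C$ in~\eqref{eq:formula} and prove, in Theorems~\ref{thm:upper} and~\ref{thm:lower}, that
\begin{equation}\label{eq:main}
|C-\widehat C|\le c_0K
\end{equation}
for every matrix, every partition of the antennas, and every SNR. To our knowledge, no earlier result for this model has a gap that depends on $K$ alone. Theorem~\ref{thm:hard} shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable expression has worst-case error $o(K)$. We do not evaluate $c_0$, and the value given by our proof is large. The result settles how the gap scales and is not meant as a numerical improvement for small arrays.

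Several ingredients are borrowed. Water-filling with one multiplier per constraint comes from the average-power problem~\cite{YuLan,Vu}. The fact that noise can mask a power shell is familiar from~\cite{PPV}. The upper bound uses the method of mixtures~\cite{delaPena} and Fourier smoothing in the style of Esseen~\cite{Esseen}. The determinant estimate in the lower bound follows an idea of Barthe~\cite{Barthe}. The hardness proof uses the standard device of splitting a bit into two random shares.

\subsection*{Paper Organization}

Sec.~\ref{S:model} describes the channel. Sec.~\ref{S:main} gives the formula, proves both bounds, and shows how to evaluate it. Sec.~\ref{S:PA} proves hardness under the per-antenna constraint, and Sec.~\ref{S:end} concludes.

\subsection*{Notation}

Logarithms are natural. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for vector norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\KL$ for relative entropy. The standard Gaussian law on the space at hand is $\gamma$. All constants hidden in $O(\cdot)$ and $\lesssim$ are absolute.

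Vectors $x\in\R^N$ have $K$ blocks $x_i\in\R^{N_i}$, and $N\times N$ matrices have blocks $W_{ij}$. We define the following vectors of $\R^K$:
\[
p(x,y)=(x_i\cdot y_i)_i,\qquad p(x)=p(x,x),\qquad p(W)=(\tr W_{ii})_i .
\]
For $\nu\in\R^K$, the diagonal matrix $D_\nu$ multiplies block $i$ by $\nu_i$. For $P,Q\succeq0$ we put $\langle P,Q\rangle_\nu=\tr(D_\nu PD_\nu Q)$. This is symmetric in $P,Q$ and increasing in each.

\section{Channel Model}\label{S:model}

The output is $H\mathbf X+\sigma_z\mathbf Z$, where $\mathbf Z$ is standard Gaussian. The matrix $H$ is real, has $N$ columns, and is fixed and known at both ends. Its rank and number of rows are arbitrary. The capacity is
\[
C=\max\{I(\mathbf X;H\mathbf X+\sigma_z\mathbf Z):\ |\mathbf X_i|\le R_i\text{ a.s. for } i=1,\dots,K\},
\]
with $R_i>0$. Complex channels are covered by separating real and imaginary parts, and ellipsoidal constraints by absorbing their shape into $H$. We write $C_{\rm avg}$ for the capacity under the weaker constraints $\E|\mathbf X_i|^2\le R_i^2$.

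\section{Main Results}\label{S:main}

For multipliers $\mu\in(0,\infty)^K$, set $b_i=\mu_iR_i^2$ and $A=\sigma_z^{-2}D_\mu^{-1/2}H^THD_\mu^{-1/2}$. Let $\Theta$, $\Gamma$, $\Pi$ be obtained by applying the functions
\[
(1-1/\lambda)^+,\qquad (1-\lambda)^+,\qquad 1\{\lambda>2\}
\]
to the eigenvalues $\lambda$ of $A$, the first being $0$ at $\lambda=0$. Put $\Sigma=I-\Theta$, $\Pi^\perp=I-\Pi$, and $G=-\frac12\log\det\Sigma$. Thus $\Theta$ is the water-filling covariance at unit water level and $G$ is its rate. We call the ranges of $\Pi$ and $\Pi^\perp$ the \emph{strong} and \emph{weak} spaces.

We say that $\mu$ is \emph{balanced} if
\begin{equation}\label{eq:bal}
1\le b_i-p_i(\Theta)\le3,\qquad i=1,\dots,K.
\end{equation}
Such a $\mu$ exists. Indeed, consider
\begin{equation}\label{eq:dual}
\varphi(\mu)=\max_{Q\succeq0}\big[\log\det(I+\sigma_z^{-2}HQH^T)-\tr D_\mu Q\big]+\sum_i(\mu_iR_i^2-2\log\mu_i).
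\end{equation}
This function is convex and tends to infinity when any $\mu_i$ tends to $0$ or $\infty$. The unique maximizer is $Q=D_\mu^{-1/2}\Theta D_\mu^{-1/2}$, so $\mu_i\partial_i\varphi=b_i-p_i(\Theta)-2$. A minimizer of $\varphi$ is therefore balanced.

Fix any balanced $\mu$. Define a $K\times K$ matrix and an ellipsoid by
\[
L_{ij}=b_i1\{i=j\}-\|\Theta_{ij}\|_F^2,\qquad \cE=\{v\in\R^K:v^TL^{-1}v\le K\}.
\]
We check below that $L\succeq I$. Let $\cW$ be the set of symmetric matrices $W=\Pi^\perp W\Pi^\perp$ with $0\preceq\Theta+W\preceq2I$, and let
\begin{gather*}
\omega(t)=\sum_i\frac{t_i^2}{b_i+|t_i|},\qquad \cost(W)=\|W\|_F^2+\tr\Gamma W+\omega(p(W)),\\
\cT=\{p(W):W\in\cW,\ \cost(W)\le K\}.
\end{gather*}
All three terms of the cost are convex and nonnegative on $\cW$, because $\Gamma\Theta=0$. So $\cT$ is a compact convex subset of $\R^K$ containing $0$. Our formula is
\begin{equation}\label{eq:formula}
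\boxed{\ \widehat C=G-\frac12\sum_{i=1}^K\log b_i+\log\Vol(\cT+\cE).\ }
\end{equation}

The intuition is as follows. Under a Gaussian input, the normalized power of amplifier $i$ fluctuates on a scale of at most $\sqrt{b_i}$. Suppressing this fluctuation costs up to $\frac12\log b_i$ nats. Part of the cost is recovered, since the powers seen in the strong space may still fluctuate. The noise and small displacements of the input account for $\cE$. Moving power into or out of the weak space accounts for $\cT$.

\subsection{Preliminaries}

Put $X=D_\mu^{1/2}\mathbf X$ and $B=(I-\Gamma)^{1/2}=(\Sigma A)^{1/2}$. Passing to a sufficient statistic and multiplying by $\Sigma^{1/2}$ gives the equivalent channel
\[
Y=BX+Z,\qquad Z\sim\cN(0,\Sigma),\qquad p_i(X)\le b_i .
\]
Note that $B\Theta=\Theta$ and $B\Pi=\Pi$. Expanding $\KL(P_Y\|\gamma)$ gives, for every input of finite power,
\begin{equation}\label{eq:loss}
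G-I(X;Y)=\KL(P_Y\|\gamma)+\tfrac12\E X^T\Gamma X+\tfrac12(\tr\Theta-\E|X|^2).
\end{equation}

Write $\ell(\nu)=\nu^TL\nu$ and $|\nu|_b^2=\sum_ib_i\nu_i^2$. Since $\ell(\nu)=|\nu|_b^2-\langle\Theta,\Theta\rangle_\nu$, condition~\eqref{eq:bal} gives
\begin{equation}\label{eq:ell}
|\nu|^2+\langle\Theta,\Sigma\rangle_\nu\le\ell(\nu)\le3|\nu|^2+\langle\Theta,\Sigma\rangle_\nu .
\end{equation}
Let $\Theta_s=\Theta\Pi$, $\Theta_w=\Theta\Pi^\perp$, and $\Omega=\Sigma\Pi+\Theta_w$. Then $\Pi\preceq2\Theta$, $\Pi^\perp\preceq2\Sigma$, $\Omega\preceq\Theta$, $\Omega\preceq\Sigma$, and $\Theta\preceq\Pi+\Omega$. Using $I=\Theta+\Sigma$, we obtain
\begin{equation}\label{eq:forms}
\langle\Omega,I\rangle_\nu\le2\ell(\nu),\qquad
|\nu|_b^2\le\ell(\nu)+\langle\Pi,\Pi\rangle_\nu+2\langle\Omega,I\rangle_\nu\le\langle\Pi,\Pi\rangle_\nu+5\ell(\nu).
\end{equation}

We measure errors in $\R^K$ by
\[
J(z)=\max_{|\nu|_\infty\le1}[\nu\cdot z-\ell(\nu)]=\min_{z=v+s}\big[\tfrac14v^TL^{-1}v+|s|_1\big],
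\]
where the equality is convex duality. Define $J_b$ in the same way with $\diag(b)$ in place of $L$. Both functions are even and convex. Both satisfy $J(cz)\le c^2J(z)$ for $c\ge1$, and hence $J(z+z')\le2J(z)+2J(z')$. Also $\omega/4\le J_b\le J\le|\cdot|_1$. Since $L\succeq I$, for a random vector $z$ and numbers $d_i\ge0$,
\begin{equation}\label{eq:cov}
\E(\nu\cdot z)^2\lesssim\ell(\nu)+\sum_id_i\nu_i^2\ \text{ for all }\nu\quad\Longrightarrow\quad\E J(z)\lesssim K+\sum_id_i .
\end{equation}

We have $\log\Vol(\cE)=\frac12\log\det L+O(K)$. Let $\mathcal S$ be a convex set containing $0$, let $F\ge0$ be convex with $F(0)=0$, and let $c>0$ be an absolute constant. Then
\begin{equation}\label{eq:vol}
\Vol(\mathcal S+\{J\le K\})\le e^{O(K)}\Vol(\mathcal S+\cE),\qquad \int_{\R^K} e^{-cF}\le e^{O(K)}\Vol\{F\le K\}.
\end{equation}
For the first bound, $\{J\le K\}\subseteq2\cE+\{|s|_1\le K\}$. The last set is covered by $e^{O(K)}$ unit cubes, each inside a translate of $\cE$, and $\mathcal S+3\cE\subseteq3(\mathcal S+\cE)$. For the second, sum over the level sets $\{F\le jK\}\subseteq j\{F\le K\}$, $j\ge1$.

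\begin{lemma}\label{lem:mix}
Let $q\ge0$ be a quadratic form on $\R^n$, and let $f_x(\nu)$ be convex in $\nu$ and measurable in $x$. Suppose that a measure $\mathfrak m$ satisfies $\int e^{f_x(\nu)}\mathfrak m(dx)\le a\,e^{q(\nu)/2}$ whenever $|\nu|_\infty\le2$. Then
\[
\int\exp\Big(\max_{|\nu|_\infty\le1}[f_x(\nu)-q(\nu)]\Big)\mathfrak m(dx)\le2^na .
\]
\end{lemma}
\begin{proof}
Let $\mathcal Q=[-1,1]^n$ and $\nu\in\mathcal Q$. Pairing $\nu+h$ with $\nu-h$ for $h\in\mathcal Q$ and using convexity gives
$\int_{2\mathcal Q}e^{f_x-q}\ge e^{f_x(\nu)-q(\nu)}\int_{\mathcal Q}e^{-q}$.
Maximize over $\nu$, integrate in $x$, and use $\int_{2\mathcal Q}e^{-q/2}\le2^n\int_{\mathcal Q}e^{-q}$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $X'$ be a random vector in the weak space, independent of $\Pi^\perp Z$, with mean $m$ and second-moment matrix $Q$. Put
$\Delta=\KL(P_{BX'+\Pi^\perp Z}\|\gamma)+\frac12\tr\Gamma Q$.
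Then $|m|^2\le2\Delta$, and $Q=\Theta_w+W+R$ with $W\in\cW$, $R\succeq0$, and
\[
\|W\|_F^2+\tr\Gamma W+\tr R\lesssim\Delta .
\]
\end{lemma}
\begin{proof}
Work in the weak space. The output has mean $Bm$ and second moment $I+M$, where $M=BQB-\Theta_w$. Let $\psi(x)=x-\log(1+x)$. The relative entropy is at least $\frac12|Bm|^2$ and also at least $\frac12\tr\psi(M)$. Hence $|m|^2\le2\Delta$ and $\tr\psi(M)+\tr\Gamma Q\le2\Delta$.

Let $R=(Q-2I)^+$, and let $P$ be the projection on its range, of rank $k$. We use $(I-B)^2\preceq\Gamma$, $\Theta_w\preceq I/2$, and $x\le\frac12+3\psi(x)$ to get
\[
\tr PQ\le2\tr PBQB+2\tr\Gamma Q\le2k+6\tr\psi(M)+2\tr\Gamma Q .
\]
So $\tr R=\tr PQ-2k\le12\Delta$.

Put $Q'=Q-R$ and $W=Q'-\Theta_w\in\cW$. Then $\tr\Gamma W\le2\Delta$. The matrix $M'=BQ'B-\Theta_w=M-BRB$ has norm at most $2$. Split $M=M_1+M_2$ according to whether its eigenvalues are at most $1$ or exceed $1$. Then $\|M_1\|_F^2+\tr M_2\lesssim\Delta$, and
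\[
\|M'\|_F^2=\tr M'(M-BRB)\le\|M'\|_F\|M_1\|_F+2\tr M_2+2\tr R .
\]
Thus $\|M'\|_F^2\lesssim\Delta$. Finally, $\|W-M'\|_F^2\le4\|(I-B)Q'\|_F^2\le8\tr\Gamma Q$.
\end{proof}

\subsection{Upper bound}

For a nearly optimal input, the $K$ block powers of the strong part of the output are confined to a region comparable to $\cT+\cE$. For a Gaussian output they are spread out. The proof turns this difference into a lower bound on~\eqref{eq:loss}.

\begin{theorem}\label{thm:upper}
For every channel of Sec.~\ref{S:model} and every balanced $\mu$, we have $C\le\widehat C+O(K)$.
\end{theorem}
\begin{proof}
Fix a feasible $X$. Write $X_s=\Pi X$, $X_w=\Pi^\perp X$, $Z_s=\Pi Z$, and
\[
S=\Pi Y=X_s+Z_s,\qquad\tau=\tau(S)=p(\Pi)-p(S).
\]
With $\varepsilon=1/24$, define the nonnegative convex functions
\[
\Psi(x)=\max_{|\nu|_\infty\le1}\big[\varepsilon|\Sigma^{1/2}D_\nu x|^2-\ell(\nu)\big],\qquad
F(z)=\min_{W\in\cW}\big[\cost(W)+J(z-p(W))\big].
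\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
J\big(p(x,\Sigma^{1/2}y)\big)\le\Psi(x)+6|y|^2 .
\end{equation}

\emph{Step 1: separating the weak space.}
Apply Lemma~\ref{lem:weak} to the conditional law of $X_w$ given $S$. This gives $\Delta,m,W,R$ as functions of $S$. Put
\[
\rho=\E\Delta+\tfrac12\E|p(\Theta)-p(X)|_1 .
\]
Every coordinate of $p(\Theta)-p(X)$ is at least $-3$. So~\eqref{eq:loss} and the chain rule give
\begin{equation}\label{eq:u1}
G-I(X;Y)\ge\KL(P_S\|\gamma)+\rho-3K .
\end{equation}

\emph{Step 2: confining $\tau$.}
Let $\xi=2p(X_w,Z_s)+p(Z_s)-p(\Sigma\Pi)$. Expand $p(S+X_w)=p(X+Z_s)$ and take conditional expectations given $S$. The result is
\begin{equation}\label{eq:id}
\tau-p(W)=p(R)+2p(S,m)+\E\big[p(\Theta)-p(X)-2p(X_s,Z_s)-\xi\,\big|\,S\big].
\end{equation}
We bound $\E J$ for each term, using Jensen's inequality to remove the conditioning.
\begin{itemize}
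\item The terms $p(R)$ and $p(\Theta)-p(X)$ have expected $\ell_1$ norm $O(\rho)$.
\item Since $|\Sigma^{-1/2}m|^2\le4\Delta$, inequality~\eqref{eq:cs} gives $J(p(S,m))\le\Psi(S)+24\Delta$.
\item The vector $p(X_s,Z_s)$ depends on $\Sigma^{-1/2}Z_s$ only through its projection on a space of dimension at most $K$ determined by $X_s$. This projection has mean square at most $K$. By~\eqref{eq:cs}, and since $X_s=\E[S|X]$,
\[
\E J(p(X_s,Z_s))\le\E\Psi(X_s)+6K\le\E\Psi(S)+6K .
\]
\item We have $\E X_wX_w^T\preceq2I+\E R$ and $\Sigma\Pi\preceq\Omega$. By~\eqref{eq:forms},
\[
\E(\nu\cdot\xi)^2=4\langle\Sigma\Pi,\E X_wX_w^T\rangle_\nu+2\langle\Sigma\Pi,\Sigma\Pi\rangle_\nu\le20\ell(\nu)+4\sum_i\nu_i^2\,\E p_i(R).
\]
So $\E J(\xi)\lesssim K+\rho$ by~\eqref{eq:cov}.
\end{itemize}
Moreover, $\omega(p(W))\lesssim J_b(\varepsilon\tau)+J(\tau-p(W))$. Put $\bar\Psi(S)=\Psi(S)+J_b(\varepsilon\tau(S))$. We have shown that, for an absolute constant $c$,
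\[
\E F(\tau)\le c\,\big(K+\rho+\E\bar\Psi(S)\big).
\]
The Donsker--Varadhan inequality gives $\KL(P_S\|\gamma)\ge\E[\bar\Psi-F(\tau)/c]-\log\mathcal Z$, where
$\mathcal Z=\int e^{\bar\Psi-F(\tau)/c}\,d\gamma$. Together with~\eqref{eq:u1}, this yields
\begin{equation}\label{eq:u2}
C\le G+\log\mathcal Z+4K .
\end{equation}

\emph{Step 3: Gaussian powers are spread out.}
Let $S'$ be any centered Gaussian vector on the strong space with covariance between $\frac23I$ and $2I$. We claim that
\begin{equation}\label{eq:anti}
\E e^{-F(\tau(S'))/c}\le e^{O(K)}\Vol(\cT+\cE)\prod_ib_i^{-1/2}.
\end{equation}
Let $\zeta$, independent of $S'$, be the sum of an $\cN(0,L)$ vector and an independent vector with i.i.d.\ entries of density proportional to $(\sin(x/4)/x)^4$. Then $\E J(\zeta)\lesssim K$. The characteristic function of $\zeta$ vanishes outside $[-1,1]^K$ and has modulus at most $e^{-\ell(\nu)/2}$.

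Let $|\nu|_\infty\le1$ and $M=\mathrm{Cov}(S')^{1/2}D_\nu\mathrm{Cov}(S')^{1/2}$. Then $\|M\|\le2$ and $\|M\|_F^2\ge\frac49\langle\Pi,\Pi\rangle_\nu$, while
\[
|\E e^{\mathrm i\nu\cdot\tau(S')}|=\det(I+4M^2)^{-1/4}\le e^{-\|M\|_F^2/6}.
\]
By~\eqref{eq:forms}, the characteristic function of $\tau(S')+\zeta$ has modulus at most $e^{-|\nu|_b^2/14}$ everywhere. By Fourier inversion, its density is at most $e^{O(K)}\prod_ib_i^{-1/2}$.

Since $F(z+\zeta)\le2F(z)+2J(\zeta)$, Jensen's inequality gives $e^{-F(z)/c}\le e^{O(K)}\E e^{-F(z+\zeta)/(2c)}$. The left side of~\eqref{eq:anti} is therefore at most $e^{O(K)}\prod_ib_i^{-1/2}\int e^{-F/(2c)}$. The claim follows from~\eqref{eq:vol}, because $F(0)=0$ and $\{F\le K\}\subseteq\cT+\{J\le K\}$.

\emph{Step 4: removing $\bar\Psi$.}
For $|\nu|_\infty,|\nu'|_\infty\le2$, let
\[
f_x(\nu,\nu')=\varepsilon|\Sigma^{1/2}D_\nu x|^2+\varepsilon\,\nu'\cdot\tau(x).
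\]
On the strong space this is a constant plus a quadratic form in $x$ with matrix $M=\varepsilon\Pi(D_\nu\Sigma D_\nu-D_{\nu'})\Pi$, and $\|M\|\le\frac14$. Hence
\[
\log\int e^{f}d\gamma\le\varepsilon\langle\Pi,\Sigma\rangle_\nu+2\|M\|_F^2\le(2\varepsilon+32\varepsilon^2)\ell(\nu)+8\varepsilon^2|\nu'|_b^2 .
\]
After normalization, $e^f\gamma$ is a Gaussian law to which~\eqref{eq:anti} applies. Now use Lemma~\ref{lem:mix} with $n=2K$, $q=\ell(\nu)+|\nu'|_b^2$, and $\mathfrak m=e^{-F(\tau)/c}\gamma$. The maximum in that lemma is $\bar\Psi$. So $\mathcal Z\le e^{O(K)}\Vol(\cT+\cE)\prod_ib_i^{-1/2}$, and~\eqref{eq:u2} completes the proof.
\end{proof}

\subsection{Lower bound}

We perturb a Gaussian vector using two random parameters $t,\nu\in\R^K$ and then rescale each block to meet its constraint. The rescaling costs $\frac12\sum_i\log b_i$, and the two parameters recover $\log\Vol(\cT+\cE)$.

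\begin{theorem}\label{thm:lower}
For every channel of Sec.~\ref{S:model} and every balanced $\mu$, we have $C\ge\widehat C-O(K)$.
\end{theorem}
\begin{proof}
We use three standard facts. If $(g,g')$ is centered Gaussian and $\mathrm{Cov}(g)\preceq2I$, then
\begin{equation}\label{eq:gauss}
\Var(g\cdot g')\le4\E|g'|^2,\qquad\E\big(|g|-\sqrt{\E|g|^2}\big)^2\le4 .
\end{equation}
The third follows from Gaussian concentration~\cite{BLM}. If each of $2^K$ nonnegative $O(1)$-Lipschitz functions of a standard Gaussian vector has mean square $O(K)$, then so does their maximum.

\emph{Step 1: the input.}
Let $\cT_0\subseteq\cT$ be maximal subject to $t-t'\notin\cE$ for distinct $t,t'\in\cT_0$. Then $\cT\subseteq\cT_0+\cE$, so
\begin{equation}\label{eq:net}
\log\Vol(\cT+\cE)\le\log|\cT_0|+\tfrac12\log\det L+O(K).
\end{equation}
For each $t\in\cT_0$ choose $W_t\in\cW$ with $p(W_t)=t$ and $\cost(W_t)\le K$. Draw $t$ uniformly from $\cT_0$. Given $t$, draw independent vectors
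\[
U\sim\cN(0,\Theta_s),\qquad w'\sim\cN(0,\Theta_w/2),\qquad w''\sim\cN(0,(\Theta_w+W_t)/2),
\]
and put $w=w'+w''$. Given $t$, the vector $U+w$ has covariance $\Theta+W_t/2\preceq2I$.

Independently, draw $\nu$ from $[-\frac12,\frac12]^K$ with density proportional to $e^{-\ell(\nu)}$. Then
\begin{equation}\label{eq:nu}
\E\ell(\nu)\le K/2,\qquad h(\nu)\ge-\tfrac12\log\det L-O(K).
\end{equation}
The first bound holds because $s^{K/2}\int e^{-s\ell}$, with the integral over the cube, increases with $s$. For the second, $h(\nu)\ge\log\int e^{-\ell}$, and by Anderson's inequality~\cite{Anderson} the law $\cN(0,(2L)^{-1})$ gives the cube at least as much mass as $\gamma$ does.

Let $\tS=I-\Theta_s$, so that $\Sigma\preceq\tS\preceq2\Sigma$. Define
\[
V^0=(I+\tS D_\nu)^{-1}(U+w'),\qquad\delta=V^0-(U+w'),\qquad V=U+w+\delta .
\]
With further independent variables $\vartheta_i$, uniform on $[0,1]$, put
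\[
\alpha_i=\log\min\{2,\sqrt{b_i}/|V_i|\}-\vartheta_i/b_i,\qquad a_i=e^{\alpha_i}-1,\qquad X=V+D_aV .
\]
The input $X$ is feasible, and $|a_i|\le1$.

\emph{Step 2: the perturbations are small.}
We have $\tS^{-1/2}\delta=-(I+\tS^{1/2}D_\nu\tS^{1/2})^{-1}\tS^{1/2}D_\nu(U+w')$. So, with $\beta_i=\E[|\delta_i|^2\,|\,\nu]$,
\begin{equation}\label{eq:delta}
\sum_i\beta_i\le\E\big[|\tS^{-1/2}\delta|^2\,\big|\,\nu\big]\le8\ell(\nu).
\end{equation}
Let $r_i=(|V_i|-\sqrt{b_i})^2$. Then $\E\sum_ir_i\lesssim K$. This follows from~\eqref{eq:gauss},~\eqref{eq:delta}, and
\[
\sum_i\big(\sqrt{p_i(\Theta)+t_i/2}-\sqrt{b_i}\big)^2\lesssim K+\omega(t)\le 2K .
\]
The logarithm in $\alpha_i$ has absolute value at most $2\sqrt{r_i/b_i}$. Also $b_i\le4r_i$ if $|V_i|<\sqrt{b_i}/2$, and otherwise $|X_i|^2=b_ie^{-2\vartheta_i/b_i}$. Since $b_i\ge1$, it follows that
\begin{equation}\label{eq:small}
(b_i-|X_i|^2)+b_i\alpha_i^2+a_i^2(b_i+|V_i|^2)+\big||V_i|^2-b_ie^{-2\alpha_i}\big|\lesssim1+r_i .
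\end{equation}
Define a vector $U'$ in the strong space and a remainder $d$ by
\[
U'=U+\Theta_sD_aV,\qquad d=X-U'-w=\delta+\tS D_aV .
\]
Then $\E|d|^2\le\E|\Sigma^{-1/2}d|^2\lesssim K$. Furthermore, $\Gamma U'=0$, $\E w^T\Gamma w\le K/2$, and $\tr\Theta\le\sum_ib_i$. So~\eqref{eq:loss} and~\eqref{eq:small} give
\begin{equation}\label{eq:l1}
G-I(X;Y)\le\KL(P_Y\|\gamma)+O(K).
\end{equation}

\emph{Step 3: decomposing the divergence.}
Let $\Xi=(\alpha,U')$ and $\cF=(t,w',w'',\nu)$. Let $\pi$ be the product of $\cN(0,\Theta_s)$ for $U'$ and the Laplace densities $\frac12\sqrt{b_i}e^{-\sqrt{b_i}|\alpha_i|}$ for the $\alpha_i$. If $\Xi\sim\pi$ and $Y|\Xi\sim\cN(U',\tS)$, then $Y\sim\gamma$. By data processing and convexity,
\[
\KL(P_Y\|\gamma)\le\KL(P_\Xi\|\pi)+\E\KL\big(P_{Y|\Xi,t}\,\|\,\cN(U',\tS)\big).
\]
Put $M_t=BW_tB/2$, so that $-I/4\preceq M_t\preceq I$ and $\|M_t\|_F^2\le K$. The true output is $Y=U'+Bw+Bd+Z$. If we drop $d$ and redraw $w$ from $P_{w|t}$, its conditional law becomes $\cN(U',\tS+M_t)$. The chain rule for the pair $(w,Y)$ and convexity therefore give
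\[
\E\KL\big(P_{Y|\Xi,t}\,\|\,\cN(U',\tS+M_t)\big)\le I(w',w'';\Xi|t)+\tfrac12\E|\Sigma^{-1/2}d|^2 .
\]
Replacing $\tS+M_t$ by $\tS$ adds
\[
\tfrac12\E\big[y^TM_t(I+M_t)^{-1}y-\log\det(I+M_t)\big],\qquad y=\Pi^\perp Y .
\]
Here $y=y_0+\Pi^\perp Bd$, where $y_0$ given $t$ is $\cN(0,I+M_t)$ on the weak space. Expanding the square shows that the added term is $O(\E\|M_t\|_F^2+\E|d|^2)=O(K)$. Finally, $\KL(P_\Xi\|\pi)=\E\KL(P_{\Xi|\cF}\|\pi)-I(\cF;\Xi)$. Hence
\begin{equation}\label{eq:l2}
\KL(P_Y\|\gamma)\le\E\KL(P_{\Xi|\cF}\|\pi)-I(\nu;\Xi|t,w',w'')-I(t;\Xi)+O(K).
\end{equation}

\emph{Step 4: the cost of rescaling.}
For fixed $\cF$ and $\alpha$, the map $U\mapsto U'$ is affine. Its determinant is
\[
\mathcal D(\alpha)=\det\big(I+\Theta_sD_a(I+\tS D_\nu)^{-1}\big)=\frac{\det(\tS D_{1+\nu}+\Theta_sD_{e^\alpha})}{\det(I+\tS D_\nu)} .
\]
This is a positive multiple of $\det(I+\tS^{-1}\Theta_sD_{e^\alpha/(1+\nu)})$. The principal minors of $\tS^{-1}\Theta_s\succeq0$ are nonnegative, so $\mathcal D$ is a polynomial in the $e^{\alpha_i}$ with nonnegative coefficients. Thus $\mathcal D>0$, $\log\mathcal D$ is convex, and $\mathcal D(0)=1$.

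Let $q=p(U,V)$. The gradient of $\log\mathcal D$ at $0$ is $\bar q=p((I+\tS D_\nu)^{-1}\Theta_s)=\E[q|\cF]$. So $\log\mathcal D(\alpha)\ge\alpha\cdot\bar q$. Given $(U,\cF)$, the vector $\alpha$ is uniform on a box of volume $\prod_ib_i^{-1}$. Changing variables from $(\alpha,U)$ to $(\alpha,U')$ gives
\[
\E\KL(P_{\Xi|\cF}\|\pi)\le\sum_i\big(\log(2\sqrt{b_i})+\sqrt{b_i}\,\E|\alpha_i|\big)+\E\big[a\cdot q-\alpha\cdot\bar q+\tfrac12|D_aV|^2\big].
\]
Put $q^0=p(\Theta_s)$. Then $q_i-q_i^0=(|U_i|^2-q_i^0)+U_i\cdot w_i+U_i\cdot\delta_i$. The first two terms have mean square at most $2b_i$. The third has mean square at most $3b_i\E\beta_i$, by the Gaussian fourth-moment bound given $\nu$. So $\sum_i\E(q_i-q_i^0)^2/b_i\lesssim K$, and by Jensen's inequality the same holds for $\bar q$. Now write
\[
a\cdot q-\alpha\cdot\bar q=(a-\alpha)\cdot q^0+a\cdot(q-q^0)-\alpha\cdot(\bar q-q^0).
\]
Using $0\le a_i-\alpha_i\le\alpha_i^2$, the Cauchy--Schwarz inequality, and~\eqref{eq:small}, we obtain
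\begin{equation}\label{eq:l3}
\E\KL(P_{\Xi|\cF}\|\pi)\le\tfrac12\sum_i\log b_i+O(K).
\end{equation}

\emph{Step 5: what $\Xi$ reveals.}
Write $z\approx z'$ if $\E|z-z'|_1\lesssim K$. By~\eqref{eq:small}, $p(V)\approx(b_ie^{-2\alpha_i})_i$. We claim that, for both $\tilde w=0$ and $\tilde w=w$,
\begin{equation}\label{eq:reveal}
p(U+\tilde w)\approx p\big((I-\Theta_sD_a)(U'+\tilde w)\big).
\end{equation}
Let $d'=V-U'-w=\delta-\Theta_sD_aV$, so $\E|d'|^2\lesssim K$. The vector on the right of~\eqref{eq:reveal} is
\[
U+\tilde w+\Theta_sD_a(d'+w-\tilde w).
\]
For every $y\in\R^N$,
\begin{equation}\label{eq:Da}
|D_ay|^2\le4|a|_b^2+2\sum_i\big(|y_i|-\sqrt{2b_i}\big)_+^2 .
\end{equation}
With $y=U$, this and~\eqref{eq:gauss} give $\E|D_aU|^2\lesssim K$, and hence $\E|D_aw|^2\lesssim K$. So the quadratic term in the expansion of~\eqref{eq:reveal} is $\approx0$. The cross term has $\ell_1$ norm
\[
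2\max_{\sigma\in\{\pm1\}^K}(D_ay^\sigma)\cdot(d'+w-\tilde w),\qquad y^\sigma=\Theta_sD_\sigma(U+\tilde w).
\]
Given $t$, each $y^\sigma$ is centered Gaussian with covariance at most $2\Theta_s$. The sum in~\eqref{eq:Da} is a squared distance to a convex set, and for $y=y^\sigma$ its mean is at most $4K$. Concentration therefore gives $\E\max_\sigma|D_ay^\sigma|^2\lesssim K$. This handles the contribution of $d'$.

When $\tilde w=0$ we must also bound $(D_ay^\sigma)\cdot w$. Here $w$ may be replaced by its projection on $\{D_hy^\sigma:h\in\R^K\}$. This space has dimension at most $K$ and depends only on $U$, which is independent of $(t,w)$. By concentration given $(U,t)$, the largest of these $2^K$ projections has mean square $O(K)$. This proves~\eqref{eq:reveal}.

Next, let $m(\nu)=\E[p(U+w',\delta)\,|\,\nu]$. Given $(\nu,t)$, the $i$th coordinate of $p(U+w,\delta)$ has mean $m_i(\nu)$ and, by~\eqref{eq:gauss}, variance at most $4\beta_i$. Therefore
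\begin{equation}\label{eq:mean}
p(V)-p(U+w)\approx2m(\nu)\approx\E[p(V^0)\,|\,\nu]-\E p(U+w').
\end{equation}

\emph{Step 6: the information in $\nu$.}
For $\nu$ in the cube, define
\[
\Phi(\nu)=\E\big[(U+w')^T\tS^{-1}(\tS^{-1}+D_\nu)^{-1}\tS^{-1}(U+w')\big],
\]
with the expectation over $U,w'$ only. Then $\nabla\Phi=-\E[p(V^0)|\nu]$, and for $u\in\R^K$,
\[
u^T\nabla^2\Phi\,u=2\E\big[(D_uV^0)^T(\tS^{-1}+D_\nu)^{-1}D_uV^0\,\big|\,\nu\big]\ge\E\big[|\tS^{1/2}D_uV^0|^2\,\big|\,\nu\big].
\]
Since $V^0-\delta=U+w'$ has covariance at least $\Theta/2$, inequality~\eqref{eq:ell} gives $L\preceq4(I+\nabla^2\Phi+\diag\beta)$. Thus
\[
\log\det(I+\nabla^2\Phi)\ge\log\det L-K\log4-\sum_i\beta_i .
\]
As $\Phi$ is convex, the map $\nu\mapsto\nu^*=\nu+\nabla\Phi(\nu)$ is injective. By~\eqref{eq:nu}, $h(\nu^*)\ge\frac12\log\det L-O(K)$.

By Step~5 with $\tilde w=w$, and since $\nu\approx0$, some function of $(\Xi,w)$ estimates $\nu^*$ with expected $\ell_1$ error $O(K)$. The maximum-entropy property of the Laplace law gives $h(\nu^*|\Xi,w)\le O(K)$. Since $\nu$ is independent of $(t,w',w'')$,
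\begin{equation}\label{eq:l4}
I(\nu;\Xi|t,w',w'')\ge\tfrac12\log\det L-O(K).
\end{equation}

\emph{Step 7: the information in $t$.}
By Step~5 with $\tilde w=0$, some function of $\Xi$ alone is
\[
\approx p(V)-p(U)-p(\Theta_w)\approx t/2+2m(\nu)+2p(U,w)+\big(p(w)-\E[p(w)|t]\big).
\]
Each of the last three terms has $\E J\lesssim K$. For the first, the Cauchy--Schwarz inequality and~\eqref{eq:delta} give $u\cdot m(\nu)\le4\sqrt{\ell(u)\ell(\nu)}$, so $J(m(\nu))\le4\ell(\nu)$. For the other two, apply~\eqref{eq:cov} to
\begin{align*}
\E(u\cdot p(U,w))^2&\le\langle\Theta,2\Pi^\perp\rangle_u\le4\ell(u),\\
\Var(u\cdot p(w)\,|\,t)&\le2\|D_u(\Theta_w+W_t/2)\|_F^2\le8\ell(u)+\sum_iu_i^2p_i(W_t^2).
\end{align*}
So there is an estimate $\hat t(\Xi)$ with $\E J(t-\hat t)\lesssim K$.

The sets $t'+\cE/2$, $t'\in\cT_0$, are disjoint, and $J\le K/16$ on $\cE/2$. By~\eqref{eq:vol}, for every $z$,
\[
\sum_{t'\in\cT_0}e^{-J(t'-z)}\le\frac{e^{K/16}}{\Vol(\cE/2)}\int e^{-J/2}\le e^{O(K)} .
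\]
Compare the posterior of $t$ with the law proportional to $e^{-J(t'-\hat t)}$. This bounds the conditional entropy of $t$ given $\Xi$ by $O(K)$, so
\begin{equation}\label{eq:l5}
I(t;\Xi)\ge\log|\cT_0|-O(K).
\end{equation}
Insert~\eqref{eq:l3},~\eqref{eq:l4}, and~\eqref{eq:l5} into~\eqref{eq:l2}. The theorem then follows from~\eqref{eq:l1} and~\eqref{eq:net}.
\end{proof}

\subsection{Evaluating the formula}

Dropping $\cT$ from~\eqref{eq:formula} leaves, up to $O(K)$, the closed form
\[
C_{\det}=G+\frac12\log\det\Big(I-\Big[\frac{\|\Theta_{ij}\|_F^2}{\sqrt{b_ib_j}}\Big]_{i,j=1}^K\Big).
\]

\begin{lemma}\label{lem:det}
We always have $C\ge C_{\det}-O(K)$. If $0<\eta\le1$ and at most $K/\eta$ eigenvalues of $A$ lie in $[1-\eta,1+\eta]$, then
\[
|C-C_{\det}|\lesssim K\log(2/\eta).
\]
\end{lemma}
\begin{proof}
The first claim holds because $0\in\cT$. For the second, let $P_+$ be the spectral projection of $A$ on $(1+\eta,2]$, and let $P=\Pi^\perp-P_+$. Take $W\in\cW$ with $\cost(W)\le K$. Then
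\[
\tr P\Theta\le K/\eta,\qquad\tr P(\Theta+W)\le(2K+\tr\Gamma W)/\eta,
\]
so $|p(PWP)|_1\le4K/\eta$. Since $P_+\preceq2\Omega/\eta$,
\[
\nu\cdot p(W-PWP)\le2\|D_\nu P_+\|_F\|W\|_F\le4\sqrt{\ell(\nu)K/\eta}.
\]
Hence $J(p(W))\le16K/\eta$, and so $\cT\subseteq(16/\eta)\{J\le K\}$. Now apply~\eqref{eq:vol} and~\eqref{eq:main}.
\end{proof}

\begin{lemma}\label{lem:avg}
For every channel of Sec.~\ref{S:model},
\[
0\le C_{\rm avg}-C\le\frac K2\log\Big(1+\min\Big\{\frac{\rank H}{K},\|A\|\Big\}\Big)+O(K).
\]
For $H=I$, equal subsets, and $\sigma_z\to0$, the upper bound is attained up to $O(K)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:loss}, $G\le C_{\rm avg}\le G+3K/2$. We have $L\succeq I$ and $\sum_ib_i\le\rank H+3K$. By~\eqref{eq:ell}, we also have $3(1+\|A\|)L\succeq\diag(b)$. The bound now follows from Lemma~\ref{lem:det}. In the stated limit, $\Theta\to I$, $\cT=\{0\}$, $\log\det L=O(K)$, and $b_i=N/K+O(1)$. So~\eqref{eq:main} gives equality up to $O(K)$.
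\end{proof}

\begin{remark}
The correction depends on how the amplifiers interact. Take $K=2$, $N_1=N_2=n$, $R_1=R_2$, and $\sigma_z\to0$. For $H=I_{2n}$, the loss $C_{\rm avg}-C$ is $\log n+O(1)$. For $H=[I_n\ I_n]$, every block of $\Theta$ tends to $I_n/2$ and $\det L$ has order $n$. By Lemma~\ref{lem:det}, the loss is then only $\frac12\log n+O(1)$.
\end{remark}

\begin{remark}
The set $\cT$ cannot be dropped in general. Take $K=1$, and let $A$ have $n$ eigenvalues tending to infinity and $n$ eigenvalues equal to $1$. Then $C_{\det}=G-\frac12\log n+O(1)$. Multiples of $\Pi^\perp$ show that $\cT\supseteq[0,\sqrt n/2]$, so $C=G+O(1)$.
\end{remark}

\begin{lemma}\label{lem:alg}
There is a randomized polynomial-time algorithm that, given the partition and rational $H$, $R_i$, $\sigma_z$, returns $C+O(K)$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
The minimizer of~\eqref{eq:dual} has $2\le b_i\le N+2$. On the box $1\le b_i\le N+3$, the gradient of $\varphi$ has a Lipschitz constant of polynomial bit length. So the ellipsoid method~\cite{GLS} finds $\mu$ with $|b_i-p_i(\Theta)-2|\le\frac12$ in polynomial time.

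A numerical spectral decomposition of $A$ with polynomially many bits is exact for an exponentially close positive semidefinite matrix. Using that matrix preserves~\eqref{eq:bal}. It changes $C$ by less than $1$, by the Wasserstein continuity of entropy in Gaussian noise~\cite{PW}.

The convex body $\cT+\cE$ contains the unit ball and lies in a ball of radius $O(N)$. Linear optimization over it is a convex program in $(W,v)$, which yields a weak membership test in polynomial time~\cite{GLS}. The algorithm of Dyer, Frieze, and Kannan~\cite{DFK} then estimates its volume within a factor $2$. The claim follows from~\eqref{eq:main}.
\end{proof}

\section{Per-Antenna Constraint}\label{S:PA}

We now give each of $K$ complex antennas its own amplifier, so that $|x_k|\le1$ for $k=1,\dots,K$. The noise has unit variance per real dimension. This case already shows that the order of the error in Lemma~\ref{lem:alg} is optimal, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

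It would not suffice to show that maximizing $|Hx|$ is hard, because one good input vector carries little information. The reduction must produce exponentially many good inputs at once.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_1>0$ such that approximating $C$ within $c_1K$ under the per-antenna constraint is NP-hard. This holds for $K\times K$ complex matrices with rational real and imaginary parts and condition number at most $2$.
\end{theorem}
\begin{proof}
Consider 3CNF formulas with three distinct variables per clause and five occurrences of each variable. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses~\cite{Feige}. Encode true by $+1$, and let $\sigma_{cj}$ be the sign of variable $j$ in clause $c$.

Create antennas $u_j,v_j$ for each variable, $r_c,f_c,g_c$ for each clause, and $y_{cj},f_{cj},g_{cj}$ for each occurrence. To clause $c$ attach the four equations
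\begin{gather}
\sum_{j\in c}y_{cj}=r_c+f_c+g_c,\label{eq:h1}\\
y_{cj}+r_c+u_j+\sigma_{cj}v_j=2f_{cj}+2g_{cj}\qquad(j\in c).\label{eq:h2}
\end{gather}
For each antenna $z\ne r_c$ in these equations, add a new antenna $w_{cz}$ and the equation
\begin{equation}\label{eq:h3}
3r_c+4\mathrm i\,z=5w_{cz}.
\end{equation}
The number $K$ of antennas is proportional to the number of clauses. Write the system as $Tx=0$. The absolute row and column sums of $T$ are bounded, so $M=T^*T/n_0$ satisfies $\|M\|\le\frac12$ for an absolute integer $n_0$. Take $H=s(I-M)$, with a small rational constant $s>0$ chosen below. Its condition number is at most $2$.

\emph{Satisfiable formulas.}
Let $\chi$ be a satisfying assignment. Take all $u_j$ and $r_c$ to be independent uniform signs, and set $v_j=\chi_ju_j$ and $y_{cj}=\sigma_{cj}\chi_jr_c$. The literal values in a clause sum to $-1$, $1$, or $3$. So~\eqref{eq:h1} holds for a fixed choice of $f_c,g_c\in\{\pm r_c\}$. Equation~\eqref{eq:h2} holds with $(f_{cj},g_{cj})=(r_c,u_j)$ for a true literal and $(r_c,-r_c)$ for a false one. Define $w_{cz}$ by~\eqref{eq:h3}.

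Every antenna now has modulus $1$, and $Hx=sx$. Each real coordinate of $x$ is a fixed multiple of one of the independent signs. The channel therefore splits into independent binary channels. Their input energies sum to $K$, and each is at most an absolute constant $n_1$. At SNR $\varrho$, a binary channel carries
\[
\varrho-\E\log\cosh(\varrho+\sqrt\varrho Z_0)\ge(\varrho-\varrho^2)/2
\]
nats, where $Z_0$ is standard normal. Hence $C\ge\frac12s^2K(1-n_1s^2)$.

\emph{Formulas far from satisfiable.}
For a feasible $x$, set $\chi_j=1$ if $\mathrm{Re}(v_j\bar u_j)\ge0$, and $\chi_j=-1$ otherwise. Define the defect of a clause as the sum of $1-|z|^2$ over the antennas in its equations, plus the squared moduli of the residuals of those equations.

Suppose that the defect of $c$ is zero. Then~\eqref{eq:h3} forces $z=\pm r_c$ for every $z$ in~\eqref{eq:h1} and~\eqref{eq:h2}. Four signs sum to a multiple of $4$ only if their product is $1$. So~\eqref{eq:h2} gives $y_{cj}/r_c=\sigma_{cj}v_j\bar u_j$. By~\eqref{eq:h1}, this equals $1$ for some $j\in c$.

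Thus the defect has no zero on the compact set where $\sigma_{cj}\mathrm{Re}(v_j\bar u_j)\le0$ for all $j\in c$. There are finitely many clause types, so each clause violated by $\chi$ has defect at least an absolute positive constant. Each antenna belongs to at most five clauses. Summing over clauses, we find an absolute $\epsilon_1>0$ with
\[
K-|x|^2+x^*Mx\ge\epsilon_1K\quad\text{for every feasible }x .
\]
Since $(I-M)^2\preceq I-M$, we get $C\le\frac12\max_x|Hx|^2\le\frac12s^2K(1-\epsilon_1)$.

Choose $s$ with $n_1s^2\le\epsilon_1/2$. The capacities in the two cases differ by at least $s^2\epsilon_1K/4$, so $c_1=s^2\epsilon_1/9$ works.
\end{proof}

\begin{remark}
Adding antennas of zero gain to an amplifier does not change $C$. So approximation within $c_1K$ remains NP-hard, over general matrices, for every fixed number of complex antennas per amplifier.
\end{remark}

\section{Conclusion}\label{S:end}

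For a fixed, known channel matrix and $K$ Euclidean norm constraints on disjoint antenna subsets, we have determined the capacity within $O(K)$ nats, uniformly in the array size, the matrix, and the SNR. The formula can be evaluated in randomized polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method has a worst-case error of smaller order. The best constant per amplifier remains open, as does the case in which only the receiver knows the fading.

\begin{thebibliography}{99}
\bibitem{Smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inf. Control}, vol.~18, 1971.
\bibitem{Shamai} S.~Shamai and I.~Bar-David, ``The capacity of average and peak-power-limited quadrature Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{Rassouli} B.~Rassouli and B.~Clerckx, ``On the capacity of vector Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
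\bibitem{McKellips} A.~L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. ISIT}, 2004.
\bibitem{Thangaraj} A.~Thangaraj, G.~Kramer, and G.~B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{ElMoslimany} A.~ElMoslimany and T.~M. Duman, ``On the capacity of multiple-antenna systems and parallel Gaussian channels with amplitude-limited inputs,'' \emph{IEEE Trans. Commun.}, vol.~64, 2016.
\bibitem{Dytso} A.~Dytso, M.~Goldenbaum, S.~Shamai, and H.~V. Poor, ``Upper and lower bounds on the capacity of amplitude-constrained MIMO channels,'' arXiv:1708.09517, 2017.
\bibitem{SP} A.~Favano, M.~Ferrari, M.~Magarini, and L.~Barletta, ``A sphere packing bound for vector Gaussian fading channels under peak amplitude constraints,'' arXiv:2111.13179, 2021.
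\bibitem{Mourtada} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.
\bibitem{Favano} A.~Favano, M.~Ferrari, M.~Magarini, and L.~Barletta, ``The capacity of fading vector Gaussian channels under amplitude constraints on antenna subsets,'' arXiv:2207.01266, 2022.
\bibitem{Li} L.~Li, S.~M. Moser, L.~Wang, and M.~Wigger, ``On the capacity of MIMO optical wireless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{YuLan} W.~Yu and T.~Lan, ``Transmitter optimization for the multi-antenna downlink with per-antenna power constraints,'' \emph{IEEE Trans. Signal Process.}, vol.~55, 2007.
\bibitem{Vu} M.~Vu, ``The capacity of MIMO channels with per-antenna power constraint,'' arXiv:1106.5039, 2011.
\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
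\bibitem{delaPena} V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao, \emph{Self-Normalized Processes}. Springer, 2009.
\bibitem{Esseen} C.-G. Esseen, ``On the Kolmogorov--Rogozin inequality for the concentration function,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~5, 1966.
\bibitem{Barthe} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, 1998.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
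\bibitem{DFK} M.~Dyer, A.~Frieze, and R.~Kannan, ``A random polynomial-time algorithm for approximating the volume of convex bodies,'' \emph{J. ACM}, vol.~38, 1991.
\bibitem{Feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, 1998.
\end{thebibliography}
\end{document}
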